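# BOUNDING THE COST OF A CASCADE OF CONVEX COMBINATIONS BY THE POSITIVE CLASS ALONE

Claude

*Autonomous unpublished manuscript*

**Tóm tắt.** Chúng tôi xác định, sai khác một hằng số nhân, số bộ phân loại yếu trung bình mà một bộ phân loại nhiều tầng (cascade) phải tính trên một mẫu âm trong trường hợp xấu nhất, khi nó phải giữ lại toàn bộ $n_1$ mẫu dương và hai lớp được tách bởi một kết hợp lồi với lề $\delta$. Chúng tôi cũng đưa ra một cận trên cho sai số bất đối xứng, trong đó phương sai của các bộ phân loại yếu chỉ được đo trên lớp dương.

**Abstract.** A detection cascade is a sequence of convex combinations of weak classifiers, each meant to keep all positive examples and reject about half of the negative ones. Suppose that some convex combination separates the classes with margin $\delta$. We determine, up to absolute constants and for every number $n_1$ of positives, how many weak classifiers the best cascade evaluates on an average negative in the worst case. For $n_1\le\delta^{-2}$ the answer is $\delta^{-1}\big(1+\sqrt{n_1/\log(e/(n_1\delta^2))}\big)$. In contrast, a single convex combination may need order $\delta^{-2}$ weak classifiers for any fixed false positive rate below one half, even with two positives. We also bound the asymmetric error of a cascade using the variance of the weak classifiers on the positive class only, and show that no learner returning a single convex combination satisfies this bound.

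**Keywords.** Asymmetric error, cascade, convex combination, imbalanced classification, margin

## 1. INTRODUCTION

In many imbalanced classification problems, the two classes differ in variety as well as in frequency. In face detection, the positive examples are aligned pictures of one kind of object, whereas a negative example can be any other image patch. A classifier $C$ for such a problem is commonly judged by its *asymmetric error*,

$$R(C):=\lambda_1\mathbb P(C\text{ rejects }x\mid y=1)+\lambda_2\mathbb P(C\text{ accepts }x\mid y=-1),\tag{1.1}$$

where $\lambda_1,\lambda_2>0$ are costs. Pham and Cham [17] studied bounds on (1.1) for a convex combination of weak classifiers, learned from a separate sample of each class. Their costs are asymmetric, but their measure of complexity treats the classes alike.

The detectors that motivated [17] are cascades [24, 18]. An example passes through a sequence of convex combinations and is discarded as soon as one of them rejects it. A customary goal for each stage is to keep nearly every positive and to reject half of the remaining negatives [25, 22]. The speed of the detector is governed by the number of weak classifiers evaluated on an average negative.

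This suggests a question. *Is it enough, for speed and for generalization, that the positive class alone be simple?* We show that it is enough for a cascade and not for a single convex combination. To reject most negatives at once, a sparse approximation of a large-margin classifier must be concentrated on them. To reject half of them, it only needs the right median, which is much cheaper.

Section 2 discusses earlier work. Section 3 states the results, section 4 concludes, and section 5 contains the proofs.

## 2. RELATED WORK

Schapire *et al.* [21] bounded the error of a convex combination with margin $\delta$ by sampling $O(\delta^{-2}\log n)$ of its weak classifiers, where $n$ is the sample size. Koltchinskii and Panchenko [11] refined this using the sparsity of the weights and the variance and clustering of the weak classifiers. The last two are measured on examples of both classes. Pham and Cham [17] adapted a sparsity bound of [11] to (1.1) and left the finer bounds open.

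The sharpest recent margin bounds [9, 13, 8, 5] also treat the classes alike. For a base class of VC-dimension $V$, their complexity term is $V/(\delta^2n)$ up to logarithms in the worst case. This order is unavoidable in general [12].

Grønlund, Larsen and Mathiasen [7] showed that $\Theta(\delta^{-2}\log(n\delta^2))$ weak classifiers are necessary and sufficient to preserve the minimal margin within $\delta$, when $n\delta^2$ is large. Here $n$ counts the negatives too. Alon *et al.* [1] fit a sample with $O(\delta^{-1}\log n)$ binary weak classifiers, but combine them by an unrestricted Boolean rule whose cost is not counted. Methods for training fast cascades and for stopping a vote early appear in [23, 18, 20, 10]. We are not aware of matching worst-case bounds for cascades in terms of the margin.

The closest idea to ours is the linear asymmetric classifier of Wu *et al.* [25], developed further by Shen *et al.* [22]. They observed that, at false positive rate one half, the covariance of the negatives drops out of the design of a stage, *provided that the negatives are symmetrically distributed*. We assume nothing about the negatives beyond the margin. The randomness that places the median near the mean comes from sampling the weak classifiers.

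## 3. MAIN RESULTS

Let $\mathcal H$ be a class of functions $h:\mathcal X\to[-1,1]$, closed under negation, and let $conv(\mathcal H)$ be the set of its countable convex combinations. We write $K$ and $c$ for positive absolute constants whose values may change, and $\asymp$ for equality up to such constants. The usual measurability conditions are assumed.

A *stage of size $s$* accepts $x$ if $g(x)\ge\theta$, where $\theta\in\mathbb R$ and $g$ is a linear combination of $s$ members of $\mathcal H$. After rescaling, $g$ is a convex combination. A *cascade* is a finite sequence of stages, and it accepts $x$ if every stage does. Its *size* is the sum of the stage sizes. Its *time* on $x$ is the same sum, stopped after the first stage that rejects $x$.

An *instance with margin $\delta$* consists of $\mathcal X$, $\mathcal H$, a set $A$ of positives and a distribution $\nu$ of negatives, such that some $f\in conv(\mathcal H)$ satisfies

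$$f\ge\delta\ \text{ on }A,\qquad f\le-\delta\ \ \nu\text{-almost surely}.\tag{3.2}$$

A cascade is *$\alpha$-feasible* if it accepts all of $A$ and its false positive rate under $\nu$ is at most $\alpha$.

Let $\tau(n_1,\delta,\alpha)$ be the supremum, over instances with $|A|\le n_1$, of the least $\nu$-expected time of an $\alpha$-feasible cascade. Define $\tau^\circ$ in the same way, but charge a weak classifier only the first time it is used. The cost of cascades that carry partial sums between stages, as in [18], lies between these two quantities.

**Theorem 3.1.** *There is an absolute constant $\delta_0>0$ such that the following holds for all $n_1\ge1$, $\delta\in(0,\delta_0]$ and $\alpha\in(0,1/2]$. Put $\rho=n_1\delta^2$. If $\rho\le1$, then*

$$\tau\asymp\frac1\delta\left(1+\sqrt{\frac{n_1}{\log(e/\rho)}}\right),\qquad \tau^\circ\asymp\frac1\delta+n_1.\tag{3.3}$$

*If $\rho>1$, then $\tau\asymp\tau^\circ\asymp\delta^{-2}\log(e\rho)$.*

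The proof is given in sections 5.1 and 5.2. The time $\tau$ has order $1/\delta$ up to about $\log(1/\delta)$ positives, and it is $o(\delta^{-2})$ whenever $n_1=o(\delta^{-2})$. For $\rho>1$ we obtain the rate of [7] with the negatives removed from the count.

The second result concerns a single stage, and shows that one half is a critical false positive rate. Let

$$\kappa(\alpha):=\log\frac1{4\alpha(1-\alpha)}.$$

This has order $(1/2-\alpha)^2$ near $\alpha=1/2$ and order $\log(1/\alpha)$ near $\alpha=0$.

**Theorem 3.2.** *Let $\alpha\in(0,1/2]$ and $\delta\in(0,1/8]$.*

*(a) Suppose that (3.2) holds and that the weak classifiers of $f$, restricted to $A$, span a space of dimension $r\le\delta^{-2}$. The set $A$ may be infinite. Then there is an $\alpha$-feasible single stage of size at most*

$$K\left(\frac{\sqrt r}{\delta}+\frac{\kappa(\alpha)}{\delta^2}\right).\tag{3.4}$$

*(b) There is an instance with margin $\delta$, two positives and $\{-1,1\}$-valued weak classifiers in which every $\alpha$-feasible single stage has size at least $\kappa(\alpha)/(25\delta^2)$.*

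The proof is given in section 5.3. By Theorem 3.1, the first term of (3.4) is optimal up to a factor $K\sqrt{\log(1/\delta)}$. In the instance of (b), with $\alpha\le1/4$, repeating (a) at rate one half gives a cascade of total size $K\delta^{-1}\log(1/\alpha)$. A single stage needs size $c\delta^{-2}\log(1/\alpha)$.

So far the positives were given in advance. To pass to unseen examples, we need a measure of how simple $f$ is on $A$. Choose $k$ weak classifiers, called *pilots*, and a decomposition

$$f=f_0+\sum_jp_j\Delta_j.\tag{3.5}$$

Here $p$ is a probability vector, $f_0$ is in the span of the pilots, and each $\Delta_j$ is in the span of the pilots and one further weak classifier. Suppose that $|\Delta_j|\le L$ on $\mathcal X$ and that $\sum_jp_j\Delta_j^2\le\sigma^2$ *on $A$*. The *one-class dimension* is

$$d_A(f,\delta):=\inf\left\{1+k+\frac L\delta+\frac{\sigma^2}{\delta^2}\right\},$$

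where the infimum is over all such decompositions. Three cases illustrate it.

- Taking the heaviest weak classifiers as pilots gives $d_A\le2+d(f;\gamma)+2\gamma^2/\delta^2$. Here $d(f;\gamma)$ is the $\gamma$-dimension used in [11, 17], the least number of terms outside which the total weight is at most $\gamma$.
- If the weak classifiers form $k$ groups whose members agree on $A$, then $d_A\le1+k+2/\delta$, however they behave on the negatives.
- If $f$ is a finite combination whose weak classifiers span $r$ dimensions on $A$, then section 5.3 gives $d_A\le K(r+\sqrt r/\delta)$.

Let the training set consist of $n_1$ *i.i.d.* positives and $n_2$ *i.i.d.* negatives, with empirical measures $\mathbb P_{n_1}$ and $\mathbb P_{n_2}$. Put $n=n_1+n_2$ and $n'=\min\{n_1/\lambda_1,n_2/\lambda_2\}$.

**Theorem 3.3.** *Let $\mathcal H$ be $\{-1,1\}$-valued with VC-dimension $V\ge1$, and let $t>0$. With probability at least $1-e^{-t}$, the following holds for all $f\in conv(\mathcal H)$, all $\delta>0$ and all sets $A$ of positive training examples on which $f\ge\delta$. The cascade $C$ built from $f$ and the training set in section 5.4 satisfies*

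$$R(C)\le2\lambda_1\mathbb P_{n_1}(x\notin A)+2\lambda_2\mathbb P_{n_2}(f(x)>-\delta)+K\,\frac{V\,d_A(f,\delta)\log^3n+t}{n'}.\tag{3.6}$$

Thus clustering on one class can replace $\delta^{-2}$ by $\delta^{-1}$. The last result, proved in section 5.5, shows that a single convex combination cannot achieve this.

**Theorem 3.4.** *Let $\delta\le1/8$, $\lambda_1=\lambda_2=1$ and $n_1=n_2\ge\delta^{-2}$. There are a $\{-1,1\}$-valued class with $V\le K\log(1/\delta)$ and a family of problems with margin $\delta$, such that $d_A(f,\delta)\le3+1/\delta$ when $A$ is the whole positive class, and the following holds. Every learner that returns a single stage $C$, of any size, has $\mathbb E R(C)\ge1/(400\delta^2n_2)$ on some problem of the family.*

On this family, Theorem 3.3 can be applied with the classifier $f$ of any problem consistent with the sample. It gives $R(C)\le K(\delta^{-1}\log^4n+t)/n$.

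## 4. CONCLUSION

We have found the optimal worst-case detection time of a cascade for all $n_1$ and all small $\delta$. We have also shown that a cascade benefits from a simple positive class, in both size and asymmetric error, in a way that a single convex combination cannot.

The lower bounds in Theorem 3.1 use real-valued weak classifiers, as allowed in [11, 17]. The exact order for binary ones remains open. We have not optimized the logarithms in (3.6), nor studied how to find the best decomposition (3.5) efficiently.

## 5. PROOFS

We write $|v|$ for the Euclidean norm of a vector and $\bar v$ for the mean of its entries.

### 5.1. Proof for the upper bounds of Theorem 3.1

We begin with two lemmas. The first is an elementary relative of Feige's inequality [6].

**Lemma 5.1.** *Let $S$ be a sum of $s$ i.i.d. centred variables, each bounded in absolute value by $b$ and with variance at most $v^2$. If $u\ge8b$, then*

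$$\mathbb P(S\ge u)\le\frac12-\min\left\{\frac14,\frac{u}{10v\sqrt s}\right\}.$$

*Proof.* Let $\sigma^2=\operatorname{Var}S$. If $\sigma\le u/2$, use Chebyshev's inequality. Otherwise, concavity of the normal distribution function on $[0,2]$ gives $\Phi(u/\sigma)\ge1/2+0.23u/\sigma$. The Berry–Esseen error is at most $b/\sigma\le u/(8\sigma)$, and $\sigma\le v\sqrt s$. ∎

**Lemma 5.2.** *For every nonzero subspace $W\subseteq\mathbb R^n$ there is a random vector $Y$ in $B:=W\cap[-1,1]^n$ with the following property. If a linear functional $\varphi$ on $W$ has $\max_B\varphi\ge L\ge4$, then*

$$\mathbb P(\varphi(Y)>1)\ge\tfrac14\exp(-488n/L^2).$$

*Proof.* We use the standard device of moving a smooth density and bounding the relative entropy. Let $\psi(t)=(1-t^2)_+^2$, and give $Y$ the density $p(y)\propto\prod_i\psi(y_i)$ on $W$. Let $r=\dim W$.

We first show that $\mathbb E[1/\psi(Y_i)]\le15/8$. This is clear if the $i$-th coordinate vanishes on $W$. Otherwise $Y_i$ has density $\psi q$, where $q$ is even and, by Prékopa's theorem, log-concave. Both $\psi$ and $q$ are nonincreasing in $|t|$. Chebyshev's integral inequality on $[-1,1]$ gives

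$$1=\int\psi q\ge\frac12\int\psi\int q=\frac8{15}\,\mathbb E\frac1{\psi(Y_i)}.$$

Take $u\in B$ with $\varphi(u)\ge L$. Put $\varepsilon=2/L\le1/2$ and $Y'=Y+\varepsilon(u-Y)$. By the symmetry of $Y$, we have $\mathbb P(\varphi(Y')>1)\ge1/2$.

We can write $1\pm Y_i'=(1\pm Y_i)(1+\xi_\pm)$, where $\xi_\pm=\pm\varepsilon(u_i-Y_i)/(1\pm Y_i)\ge-\varepsilon$. Since $-\log(1+\xi)\le-\xi+\xi^2$ for $\xi\ge-1/2$,

$$\log\frac{\psi(Y_i)}{\psi(Y_i')}\le-\varepsilon(u_i-Y_i)\frac{\psi'(Y_i)}{\psi(Y_i)}+\frac{32\varepsilon^2}{\psi(Y_i)}.$$

Integration by parts on $W$ gives $\int\langle u-y,\nabla p(y)\rangle dy=r$. Hence

$$\mathrm{KL}(Y'\|Y)=-r\log(1-\varepsilon)+\mathbb E\log\frac{p(Y)}{p(Y')}\le-r\log(1-\varepsilon)-r\varepsilon+60n\varepsilon^2\le61n\varepsilon^2.$$

By data processing, the left side is at least $-\frac12\log\mathbb P(\varphi(Y)>1)-\log2$. ∎

It suffices to construct, for every instance, a $\frac12$-feasible cascade of the required size $T$, which we call a *block*. Indeed, we may then condition $\nu$ on acceptance and repeat $\lceil\log_2(1/\alpha)\rceil$ times. The expected time is at most $2T$. Write $A=\{x_1,\dots,x_{n_1}\}$, repeating points if necessary, and $f=\sum_jw_jh_j$.

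**The case $\rho\le1$.** Let $v_j=(h_j(x_i))_{i\le n_1}$, and let $W$ be the span of these vectors. Choose at most $n_1$ of the $h_j$ whose vectors form a basis of $W$. For $y\in W$, let $G_y$ be their unique linear combination with $G_y(x_i)=y_i$ for all $i$. Fix $L\ge4$. The block has stages of two kinds.

1. There are $M=\lceil4\exp(488n_1/L^2)\rceil$ stages $G_Y(x)\le1$, with independent copies of $Y$ from Lemma 5.2.
2. There is one stage $g(x)\ge0$, where $s=\lceil16(1+L)/\delta\rceil$, the indices $J_1,\dots,J_s$ are drawn independently from $w$, and
$$g=G_{\sum_jw_jv_j}+\frac1s\sum_{l=1}^s\left(h_{J_l}-G_{v_{J_l}}\right).$$

All these stages accept $A$, because $G_Y(x_i)=Y_i\le1$ and $g(x_i)=f(x_i)$.

Let $f(x)\le-\delta$. If $G_y(x)\ge L$ for some $y\in W\cap[-1,1]^{n_1}$, then Lemma 5.2 shows that some stage of the first kind rejects $x$ with probability at least $1-1/e$. Otherwise $|G_{v_j}(x)|\le L$ for all $j$. In that case $s(g(x)-f(x))$ is a sum of *i.i.d.* centred variables bounded by $2(1+L)$. By Lemma 5.1 with $u=s\delta$, the last stage rejects $x$ with probability at least $1/2$.

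By Fubini's theorem, some realization of the block is $\frac12$-feasible. Its size is at most $(M+1)n_1+s$, and it uses at most $n_1+s$ distinct weak classifiers. Taking $L=4$ gives the bound on $\tau^\circ$. For $\tau$, take $L=\max\{4,45\sqrt{n_1/\log(e/\rho)}\}$. Then $M\le5(e/\rho)^{1/4}$, and

$$(M+1)n_1\le K\rho^{1/4}\frac{\sqrt{n_1}}\delta\le\frac K\delta\sqrt{\frac{n_1}{\log(e/\rho)}}.$$

**The case $\rho>1$.** We follow the discrepancy method of [7, 19], adding constraints that control the negatives in $L_2(\nu)$.

**Proposition 5.1** (Lovett and Meka [15]). *Let $u_i\in\mathbb R^m$ and $c_i\ge0$ satisfy $\sum_ie^{-c_i^2/16}\le m/16$. Then some $\chi\in[-1,1]^m$ has at least $m/2$ entries in $\{-1,1\}$ and satisfies $|\langle\chi,u_i\rangle|\le c_i|u_i|$ for all $i$.*

In [15] these entries are arbitrarily close to $\pm1$, and the stated form follows by compactness.

First replace $f$ by a finite convex combination within uniform distance $\delta/4$. Put $s=K_0\delta^{-2}\log(e\rho)$, with $K_0$ large. Suppose that the current combination has $N>s$ terms. Let $I$ index its $m=\lfloor N/2\rfloor$ smallest weights, each of which is at most $2/N$. The vector $u(x)=(w_jh_j(x))_{j\in I}$ satisfies $|u(x)|^2\le2/N$. Let $\Sigma=\mathbb E_\nu u(x)u(x)^\top$.

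Apply Proposition 5.1 with $c_i=4\sqrt{\log(e+32n_1/m)}$ for the vectors $u(x_i)$. Use $c_i=0$ for $(w_j)_{j\in I}$ and for the top $\lfloor m/32\rfloor-1$ eigenvectors of $\Sigma$. Choose the sign of $\chi$ so that at least $m/4$ entries equal $-1$, and replace $w_j$ by $w_j(1+\chi_j)$ for $j\in I$.

The result is a convex combination with at most $0.9N$ terms. Its values on $A$ have moved by at most $K\sqrt{\log(e\rho)/N}$. Its squared $L_2(\nu)$-distance from the previous combination is

$$\chi^\top\Sigma\chi\le m\operatorname{tr}\Sigma/\lfloor m/32\rfloor\le K/N.$$

Repeat until at most $s$ terms remain. Summing a geometric series, the total change is at most $K\sqrt{\log(e\rho)/s}\le\delta/4$, both uniformly on $A$ and in $L_2(\nu)$. The final combination $g$ is positive on $A$, and Chebyshev's inequality gives $\nu(g\ge0)\le1/9$. ∎

### 5.2. Proof for the lower bounds of Theorem 3.1

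For $1\le s\le N$, put $s^*=s\log(eN/s)$. For $\beta\in\mathbb R^N$ and $u>0$, put

$$\|\beta\|_{(u)}:=\min\{\|\beta'\|_1+u|\beta''|:\beta=\beta'+\beta''\}.$$

The minimum is attained with $\beta'$ and $\beta''$ supported inside the support of $\beta$. We use two known results.

**Proposition 5.2** (Montgomery-Smith [16]). *There is an absolute constant $c_0\ge1$ such that, for $y$ uniform on $\{-1,1\}^N$, $\beta\ne0$ and $u>0$, we have $\mathbb P(\langle\beta,y\rangle>\|\beta\|_{(u)}/c_0)\ge e^{-c_0u^2}/c_0$.*

**Proposition 5.3** (see [4]). *Let a family of sets have growth function $\Pi$, and let $\varepsilon r\ge8$. The probability that $r$ i.i.d. points miss some member of measure at least $\varepsilon$ is at most $2\Pi(2r)2^{-\varepsilon r/2}$.*

The next lemma is a version, uniform over supports, of a known property of random polytopes [14].

**Lemma 5.3.** *There is an absolute constant $q_0\ge1$ such that, for all $r$ and $N$, some $y_1,\dots,y_r\in\{-1,1\}^N$ have the following property. If $\beta$ has at most $s$ nonzero entries and $q:=\log(r/s^*)\ge q_0$, then $\|\beta\|_{(\sqrt q)}\le K\max_i|\langle\beta,y_i\rangle|$.*

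*Proof.* Draw the $y_i$ uniformly, and fix $s$. By Proposition 5.2 with $u^2=q/(2c_0)$, each half-space $\{y:\langle\beta,y\rangle>\|\beta\|_{(\sqrt q)}/K\}$ with $\beta\neq0$ has measure at least $\varepsilon=e^{-q/2}/c_0$. For half-spaces depending on $s$ coordinates,

$$\Pi(2r)\le\binom Ns\left(\frac{2er}{s+1}\right)^{s+1}\le e^{Ks^*q},$$

while $\varepsilon r=s^*e^{q/2}/c_0$. For large $q_0$, Proposition 5.3 bounds the probability of failure by $4^{-s}$. These bounds sum to less than one. ∎

**Lemma 5.4.** *Let $N\ge r\ge1$ and $\ell=\log(eN/r)$. There are $g_1,\dots,g_N\in[-1,1]^r$ with the following properties, where $O$ is their Gram matrix with the diagonal set to zero.*

*(a) All entries of $O$ are at most $\sqrt{2r\ell}$ in absolute value.*

*(b) At least $3N/4$ indices $k$ satisfy $|g_k|^2\ge cr$.*

*(c) Every $s\times s$ principal submatrix of $O$ has operator norm at most $K(\sqrt{rs^*}+s^*)$.*

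*Proof.* Draw the vectors in turn, with $g_k$ standard Gaussian conditioned on the symmetric convex set

$$D_k=\{g\in[-1,1]^r:|\langle g,g_j\rangle|\le\sqrt{2r\ell}\text{ for all }j<k\}.$$

Then (a) holds. By Šidák's inequality, $D_k$ has Gaussian measure at least $0.68^r(1-e^{-\ell})^N\ge e^{-2r}$. The centred ball of radius $\sqrt{cr}$ has Gaussian measure at most $(ec)^{r/2}$. So $\mathbb P(|g_k|^2<cr)\le1/16$ for small $c$, and (b) holds with probability at least $3/4$ by Markov's inequality.

By Anderson's inequality, translating $D_k$ does not increase its Gaussian measure. Hence $\mathbb E[e^{\langle u,g_k\rangle}\mid g_1,\dots,g_{k-1}]\le e^{|u|^2/2}$ for all $u$. For a unit vector $b\in\mathbb R^N$, put

$$u_k=\sum_{j\le k}b_jg_j,\qquad M_k=|u_k|^2-\sum_{j\le k}b_j^2|g_j|^2.$$

Then $M_N=b^\top Ob$. The increment $M_k-M_{k-1}=2b_k\langle g_k,u_{k-1}\rangle$ is conditionally sub-Gaussian with variance proxy at most $4b_k^2(r+M_{k-1})$. Stopping when $|M_k|$ first reaches $x$ gives

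$$\mathbb P(|b^\top Ob|\ge x)\le2\exp\left(-\frac{x^2}{8(r+x)}\right).$$

For each support of size $s$, take a $\frac14$-net of its unit sphere. The norm of the corresponding submatrix is at most twice the largest $|b^\top Ob|$ on the net. These nets have at most $9^s\binom Ns\le e^{4s^*}$ points in total. A union bound with $x=K(\sqrt{rs^*}+s^*)$, summed over $s$, gives (c) with probability at least $3/4$. ∎

We now construct three instances. Each is specified by a set $A=-A\subset[-1,1]^N$, a finite family $Z$ of points of $[-1,1]^N$, and a vector $a\in[-1,1]^N$ such that

$$\langle a,x\rangle=0\ \text{ for }x\in A,\qquad\langle a,z\rangle\le-4\delta N\ \text{ for }z\in Z.\tag{5.7}$$

Let $\nu$ be uniform on $Z$. Let $\mathcal H$ consist of the functions $h_j(x)=\delta+a_jx_j/2$ and their negatives. The average of the $h_j$ satisfies (3.2).

A stage of size $s$ is then a test $\langle\beta,x\rangle\ge\theta$, where $\beta$ has at most $s$ nonzero entries. If it accepts $A$, it can reject $z$ only when

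$$|\langle\beta,z\rangle|>m(\beta):=\max_{x\in A}|\langle\beta,x\rangle|.\tag{5.8}$$

It suffices to show that every cascade that accepts $A$ and has size at most $T$ rejects at most a quarter of $Z$. A feasible cascade then has size above $T$. At least three quarters of $Z$ pass its longest initial segment of size at most $T$, so its expected time is at least $3T/4$. The same argument applies when only distinct weak classifiers are counted.

**First instance.** Take $N=\lfloor1/(4\delta)\rfloor$, $A=\{0\}$, $Z=\{-e_1,\dots,-e_N\}$ and $a=\mathbf 1$. Only a stage that uses coordinate $k$ can reject $-e_k$. Therefore $\tau\ge\tau^\circ\ge c/\delta$.

**Second instance.** Take $N=\lfloor\eta\min\{n_1,\delta^{-2}\log(e+\rho)\}\rfloor$, where $\eta$ is a small absolute constant. In view of the first instance we may assume that $N\ge1$. Let $r=\lfloor n_1/2\rfloor$ and $q=\log(r/N)$. Then

$$e^q\ge\frac1{3\eta}\max\left\{1,\frac{\rho}{\log(e+\rho)}\right\}.$$

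For small $\eta$ it follows that $q\ge\max\{q_0,\frac12\log(e+\rho)\}$, and so $N\delta^2\le2\eta q$.

With the vectors of Lemma 5.3, take $A=\{\pm(y_i-\bar y_i\mathbf 1)/2:i\le r\}$, $Z=\{-4\delta\mathbf 1\}$ and $a=\mathbf 1$. If $\beta$ has at most $N/2$ nonzero entries, then $\|\beta-\bar\beta\mathbf 1\|_1\ge\|\beta\|_1/2$. Lemma 5.3 with $s=N$ gives

$$m(\beta)=\tfrac12\max_i|\langle\beta-\bar\beta\mathbf 1,y_i\rangle|\ge c\min\{1,\sqrt{q/N}\}\,\|\beta\|_1\ge4\delta\|\beta\|_1,$$

provided that $\eta$ and $\delta_0$ are small. By (5.8), such a stage cannot reject the negative. Therefore

$$\tau\ge\tau^\circ\ge c\min\{n_1,\delta^{-2}\log(e+\rho)\}.$$

This proves all the lower bounds except the square-root term of (3.3).

**Third instance.** Let $\rho\le1$, $r=\lfloor n_1/4\rfloor$ and $N=\lfloor\eta\delta^{-1}\sqrt{n_1/\log(e/\rho)}\rfloor$, with a new small constant $\eta$. If $r=0$ or $N<8r$, the first two instances already give the claim. Otherwise $\ell=\log(eN/r)\le4\log(e/\rho)$.

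Let $A$ consist of the $r$ vectors of Lemma 5.3, the $r$ columns of the matrix with rows $g_1,\dots,g_N$ from Lemma 5.4, and their negatives. Let $a$ be an extreme point of $[-1,1]^N\cap A^\perp$. Then $\sum_ja_jg_j=0$, and at least $N-2r\ge3N/4$ entries of $a$ equal $\pm1$.

Put $\Lambda=K_1\sqrt\ell$, where $K_1\ge2$ is an absolute constant, fixed below independently of $\eta$. At least $N/2$ indices $k$ satisfy both $|a_k|=1$ and $|g_k|^2\ge cr$. For each of them, place in $Z$ the point

$$z_k=\frac{a_k\,Oe_k}{\Lambda\sqrt r}\in[-1,1]^N.$$

We have $\langle a,z_k\rangle=-|g_k|^2/(\Lambda\sqrt r)\le-c\sqrt r/\Lambda$. So (5.7) holds for small $\eta$.

Consider a stage that accepts $A$ and whose vector $\beta$ has support $U$ of size $s\ge1$. *We claim that it rejects $z_k$ for fewer than $s$ indices $k\notin U$.* Otherwise, let $S$ be a set of $s$ such indices. By (5.8),

$$|(O\beta)_S|>\Lambda\sqrt{rs}\;m(\beta).\tag{5.9}$$

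Let $p=\log(eN/s)$ and $q=\log(r/s^*)$. Since $\ell+q=p-\log p$, we have $p\le2(\ell+q)$.

Suppose first that $q<q_0$, so that $r\le Ks^*$ and $p\le K\ell$. For $k\in S$ we have $(O\beta)_k=\langle g_k,u\rangle$, where $u=\sum_j\beta_jg_j$. Each coordinate of $u$ is the inner product of $\beta$ with a point of $A$, so $|u|\le\sqrt r\,m(\beta)$. By Lemma 5.4(c), the Gram matrix of $(g_k)_{k\in S}$ has norm at most $Ks^*$. Thus

$$|(O\beta)_S|\le K\sqrt{rs^*}\,m(\beta)\le K\sqrt{rs\ell}\,m(\beta).$$

Suppose next that $q\ge q_0$, so that $s^*\le r$ and $p/q\le4\ell$. By Lemma 5.3, we can write $\beta=\beta'+\beta''$ with both parts supported on $U$ and $\|\beta'\|_1+\sqrt q|\beta''|\le Km(\beta)$. Apply Lemma 5.4(a) to $\beta'$, and Lemma 5.4(c) on $S\cup U$ to $\beta''$. This gives

$$|(O\beta)_S|\le\sqrt{2rs\ell}\,\|\beta'\|_1+K\sqrt{rsp}\,|\beta''|\le K\sqrt{rs\ell}\,m(\beta).$$

Both cases contradict (5.9) when $K_1$ is large, which proves the claim.

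A stage of size $s$ therefore rejects at most $2s$ members of $Z$, and a cascade of size at most $N/16$ rejects at most a quarter of $Z$. Hence $\tau\ge cN$. ∎

### 5.3. Proof for Theorem 3.2

Part (a) uses least-squares control variates, with pilots supplied by the following result.

**Proposition 5.4** (Batson, Spielman and Srivastava [3]). *Given finitely many $u_j\in\mathbb R^m$ and $w_j>0$, there are $\omega_j\ge0$, at most $4m$ of them nonzero, such that*

$$\sum_jw_ju_ju_j^\top\preceq\sum_j\omega_ju_ju_j^\top\preceq9\sum_jw_ju_ju_j^\top.$$

**(a)** At the price of halving the margin, assume that $f=\sum_jw_jh_j$ is finite, with positive weights. This does not increase $r$. Represent the restrictions $h_j|_A$ by coordinate vectors $v_j\in\mathbb R^r$, in a basis chosen so that $\sum_jw_jv_jv_j^\top=I$.

Apply Proposition 5.4 to $u_j=(v_j,1)$. Then $\sum_j\omega_jv_jv_j^\top\succeq I$ and $\sum_j\omega_j\le9$. The pilots are the at most $4(r+1)$ weak classifiers with $\omega_j>0$.

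Let $\xi(x)$ minimize $\sum_j\omega_j(h_j(x)-\langle\xi,v_j\rangle)^2$, and put $\hat h_j(x)=\langle\xi(x),v_j\rangle$. Each $\hat h_j$ is a linear combination of the pilots and equals $h_j$ on $A$. Since least squares is an orthogonal projection, every $x\in\mathcal X$ satisfies

$$\sum_jw_j\hat h_j(x)^2=|\xi(x)|^2\le\sum_j\omega_j\hat h_j(x)^2\le\sum_j\omega_jh_j(x)^2\le9.$$

Now define

$$p_j=\frac{w_j}2\left(1+\frac{|v_j|^2}r\right),\qquad\Delta_j=\frac{w_j}{p_j}(h_j-\hat h_j),\qquad f_0=\sum_jw_j\hat h_j.$$

This is a decomposition (3.5) with $\Delta_j=0$ on $A$. On all of $\mathcal X$,

$$|\Delta_j|\le\frac{2(1+3|v_j|)}{1+|v_j|^2/r}\le5\sqrt r,\qquad\sum_jp_j\Delta_j^2\le2\sum_jw_j(h_j-\hat h_j)^2\le32.$$

Draw $J_1,\dots,J_s$ independently from $p$, and use the stage

$$f_0(x)+\frac1s\sum_{l=1}^s\Delta_{J_l}(x)\ge0.\tag{5.10}$$

It accepts all of $A$. Take $s$ of the order (3.4), with a large constant. Then each $x$ with $f(x)\le-\delta/2$ is accepted with probability at most $\alpha$. For $\alpha\ge1/4$ this follows from Lemma 5.1 with $u=s\delta/2$, since $\kappa(\alpha)\ge4(1/2-\alpha)^2$. For $\alpha<1/4$ it follows from Bernstein's inequality, since $\delta\sqrt r\le1$ and $\kappa(\alpha)\ge c\log(1/\alpha)$. Fubini's theorem completes the proof.

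**(b)** We may assume that $\alpha<1/2$. Let $\mathcal X=\{-1,1\}^N$ with $N$ even. Let $\mathcal H$ consist of the coordinates, the constant $1$ and their negatives. Take $A=\{x_0,-x_0\}$ with $\bar x_0=0$, and $f(x)=\delta+(1-\delta)\bar x$.

Let $P$ have independent coordinates of mean $-4\delta$, and let $\nu$ be $P$ conditioned on $\bar x\le-3\delta$. Then (3.2) holds, and $\eta:=P(\bar x>-3\delta)\to0$ as $N\to\infty$.

A stage $\langle\beta,x\rangle\ge\theta$ that accepts $A$ has $\theta\le0$. So it accepts with probability at least $1/2$ under the uniform distribution. If it is $\alpha$-feasible, it accepts with probability at most $\alpha+\eta<1/2$ under $P$, for large $N$.

The relative entropy of a fair coin with respect to a coin of success probability $u$ is $\kappa(u)/2$. Data processing on the at most $s$ coordinates used by the stage gives

$$\kappa(\alpha+\eta)\le s\,\kappa(1/2-2\delta)=-s\log(1-16\delta^2)\le22s\delta^2.$$

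The claim follows by taking $N$ large. ∎

### 5.4. Proof for Theorem 3.3

Take a decomposition (3.5) within a factor two of the infimum. Consider the random stage (5.10) with

$$s=\left\lceil K\left(1+\frac L\delta+\frac{\sigma^2}{\delta^2}\right)\log n\right\rceil.$$

Its size is at most $k+s$. By Bernstein's inequality and a union bound, it accepts all of $A$ with probability at least $3/4$. By Lemma 5.1, it rejects any given $x$ with $f(x)\le-\delta$ with probability at least $1/2$. Both events occur together with probability at least $1/4$.

Hence, for any finite set of such negatives, some realization accepts $A$ and rejects at least a quarter of the set. Append stages of this kind until every negative training example with $f\le-\delta$ is rejected. This defines $C$. It has at most $K\log n$ stages, so its size is at most $Kd_A(f,\delta)\log^2n$.

**Proposition 5.5** (see [2]). *Let a family of sets have growth function $\Pi$. With probability at least $1-\eta$ over $m$ i.i.d. points, every member $E$ satisfies $\mathbb P(E)\le2\mathbb P_m(E)+4m^{-1}\log(4\Pi(2m)/\eta)$.*

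Cascades of size at most $T$ have growth function at most $(m+1)^{(V+3)T}$ on $m$ points. Indeed, there are at most $2^T$ choices of the stage sizes. Each weak classifier has at most $(m+1)^V$ traces. Given these traces, a stage of size $s$ has at most $(m+1)^{s+1}\le(m+1)^{2s}$ traces.

Apply Proposition 5.5 to the rejected sets on the positive sample and to the accepted sets on the negative sample, with $\eta=e^{-t}2^{-T-1}$, for every $T\ge1$. The resulting event has probability at least $1-e^{-t}$ and does not depend on $f$, $\delta$ or $A$. Adding the two inequalities with weights $\lambda_1$ and $\lambda_2$ gives (3.6). ∎

### 5.5. Proof for Theorem 3.4

Let $m\ge4$ be the largest power of two not exceeding $1/(16\delta^2)$, and let $H$ be an $m\times m$ Hadamard matrix. The domain consists of two points $x_+,x_-$ and the pairs $(i,u)$ with $i\le m$ and $u=\pm1$. The class $\mathcal H$ consists of the constants $\pm1$ and the functions

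$$h_{j,a,b}(i,u)=auH_{ij},\qquad h_{j,a,b}(x_\pm)=\pm b,\qquad j\le m,\quad a,b\in\{-1,1\}.$$

Thus $V\le\log_2(4m+2)$.

A problem is indexed by $u^*\in\{-1,1\}^m$. Its positive distribution is uniform on $A=\{x_+,x_-\}$. Its negative distribution puts mass $1/(2n_2)$ on each $(i,u_i^*)$ with $i\ge2$, and the rest on $(1,u_1^*)$.

Write $u^*=H\beta$, so that $|\beta|=1$ and $\|\beta\|_1\le\sqrt m$. Choose signs $a_j$ with $a_j|\beta_j|=-\beta_j$, and put

$$f=\delta+\frac1{4\sqrt m}\sum_j|\beta_j|\,(h_{j,a_j,1}+h_{j,a_j,-1}).$$

The sum has total weight $\gamma\le1/2$. Dividing the unused weight equally between the two constants shows that $f\in conv(\mathcal H)$. We have $f=\delta$ on $A$, and $f=\delta-1/(2\sqrt m)\le-\delta$ on the negatives.

Take the pilots $1$ and $h_{1,1,1}$, with $f_0=\delta$ and the terms $\Delta_{j,b}=\gamma(h_{j,a_j,b}-b\,h_{1,1,1})$, weighted in proportion to $|\beta_j|$. These terms vanish on $A$ and are bounded by $1$. So $d_A(f,\delta)\le3+1/\delta$.

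Every linear combination $g$ of weak classifiers satisfies

$$g(i,1)+g(i,-1)=g(x_+)+g(x_-).$$

A stage that accepts both positives therefore accepts at least one of $(i,1)$ and $(i,-1)$, for every $i$.

Draw $u^*$ uniformly, and let $M$ be the number of indices $i\ge2$ absent from the sample. Then $\mathbb EM\ge(m-1)/2$. Given the sample, the signs $u_i^*$ at these indices are still uniform. If the learner's stage accepts both positives, its conditional expected false positive rate is at least $M/(4n_2)$. Otherwise its false negative rate is at least $1/2\ge M/(4n_2)$. Hence some $u^*$ satisfies

$$\mathbb ER(C)\ge\frac{m-1}{8n_2}\ge\frac1{400\delta^2n_2}.\qquad∎$$
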